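\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\card}{\mathrm{card}\,}
\newcommand{\ovl}{\mathrm{ov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{On a square-root law for the mean spectral measure of Jacobi matrices with i.i.d.\ entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the orthogonal polynomials given by $P_{n+1}(z)=zP_n(z)-a_nP_{n-1}(z)$, where the $a_n$ are positive i.i.d.\ random variables. Weighting the zeros of $P_n$ equally, or by their Christoffel numbers, and then averaging, produces two limit measures: the density of states $\sigma$ and the mean spectral measure $\tau$. We ask how large $\tau$ can be on a set where $\sigma$ is small. We prove that $\tau(I)^2\le C\sigma(I)$ for every interval $I$, with an absolute constant $C$ and no condition on the law of the $a_n$. Unless this law is a point mass, the exponent is attained at the origin: $\sigma([-\varepsilon,\varepsilon])/\tau([-\varepsilon,\varepsilon])^2$ has a limit in $(1,\infty)$ as $\varepsilon\to0$. The inequality does not extend to Borel sets, since $\sigma$ and $\tau$ are mutually singular for a Baire generic law on $(0,1]$. We also show that the averaged spectral measure of the $n\times n$ Jacobi matrix is within $2/\sqrt n$ of $\tau$ in Kolmogorov distance, and that this order is exact along odd $n$ unless the law is a point mass. The two upper bounds remain valid when an independent i.i.d.\ diagonal is added.
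\end{abstract}

\section{Introduction}

Fix a probability distribution $\mu$ on $(0,+\infty)$, and draw the numbers $a_n$, $n\in\mathbb Z$, independently from it. We impose no moment condition on $\mu$ unless one is stated, and we call $\mu$ \emph{non-degenerate} if it is not a point mass. The monic polynomials
\begin{equation}\label{eq:rec}
P_0(z)=1,\qquad P_1(z)=z,\qquad P_{n+1}(z)=zP_n(z)-a_nP_{n-1}(z),\quad n\ge1,
\end{equation}
are the characteristic polynomials of the Jacobi matrices
\[
J_n=\begin{pmatrix}
0&\sqrt{a_1}\\
\sqrt{a_1}&0&\ddots\\
&\ddots&\ddots&\sqrt{a_{n-1}}\\
&&\sqrt{a_{n-1}}&0
\end{pmatrix}.
\]
The zeros $\lambda_1^{(n)}<\dots<\lambda_n^{(n)}$ of $P_n$ carry two probability measures, the empirical measure and the spectral measure of $J_n$:
\[
\sigma_n:=\frac1n\sum_{j=1}^n\delta_{\lambda_j^{(n)}},\qquad
\tau_n:=\sum_{j=1}^n q_{j,n}^2\,\delta_{\lambda_j^{(n)}}.
\]
Here the \emph{Christoffel number} $q_{j,n}^2$ is the square of the first component of a unit eigenvector for $\lambda_j^{(n)}$.

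L\'opez-Garc\'ia and Prokhorov \cite{LP}, assuming that $\mu$ has finite moments, computed the limiting moments of $\E\sigma_n$ and $\E\tau_n$ and expressed each of these two sequences through the other by sums over colored planar trees. Under a determinacy hypothesis they deduced that $\E\sigma_n$ and $\E\tau_n$ have weak limits $\sigma$ and $\tau$. These limits exist for every $\mu$ (see Theorem~\ref{theo:limits}), and are called the \emph{density of states} and the \emph{mean spectral measure}.

The formulas of \cite{LP} that link the moments of $\sigma$ and $\tau$ are the same for all $\mu$. This suggests looking for a relation between the measures themselves that is also independent of $\mu$. We ask the following question: \emph{if a set contains a small fraction of the zeros, how much Christoffel weight can it carry on average?}

When $\mu$ is a point mass, $\sigma$ is an arcsine law, $\tau$ is a semicircle law, and $\tau\le2\sigma$. For random coefficients the answer is different. We prove that there is an absolute constant $C$ such that, for every $\mu$,
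\begin{equation}\label{eq:intro1}
\tau(I)^2\le C\,\sigma(I)\qquad\text{for all intervals } I\subset\R.
\end{equation}
The exponent cannot be improved for any non-degenerate $\mu$, because for each such $\mu$ there is a constant $\kappa=\kappa(\mu)\in(1,\infty)$ with
\begin{equation}\label{eq:intro2}
\sigma([-\varepsilon,\varepsilon])\sim\kappa\,\tau([-\varepsilon,\varepsilon])^2,\qquad\varepsilon\to0.
\end{equation}
Nor can intervals be replaced by Borel sets: for a Baire generic $\mu$ on $(0,1]$, the measures $\sigma$ and $\tau$ are mutually singular, although $\E\sigma_n$ and $\E\tau_n$ are equivalent for each $n$. The same square root governs the speed of convergence. In Kolmogorov distance, $\E\sigma_n$ is within $1/n$ of $\sigma$, and we show that $\E\tau_n$ is within $2/\sqrt n$ of $\tau$. For non-degenerate $\mu$, the order $n^{-1/2}$ is exact along odd $n$.

The square in \eqref{eq:intro1} has a simple origin. Deleting one row and the corresponding column of $J_n$ leaves two independent Jacobi matrices. If both have an eigenvalue in $I$, then so does $J_n$, by interlacing. The difficulty is that many different rows may detect the same eigenvalue of $J_n$, and this repetition must be controlled without any information on $\mu$.

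Several earlier works are close to ours. Dyson \cite{Dys} solved the case of gamma distributed coefficients (see also Forrester--Mazzuca \cite{FM}), and found that $\sigma([-\varepsilon,\varepsilon])$ is of order $|\log\varepsilon|^{-2}$. Kotowski--Vir\'ag \cite{KV} proved this whenever $\log a_1$ has finite non-zero variance. Together with \eqref{eq:intro2}, their theorem gives the exact singularity of $\tau$; relation \eqref{eq:intro2} itself also covers infinite variance. A square relation between bulk and boundary at low energy is familiar, as a heuristic, from Fisher's strong disorder renormalization group \cite{Fis}. Babet--Popescu \cite{BP} described $\sigma$ through a random continued fraction, assuming $\E a_1<\infty$. On the side of $\tau$, Duy--Shirai \cite{DS} and Duy \cite{Duy} treated models that come from beta ensembles, and del Rio--Martinez--Schulz-Baldes \cite{dRMS} compared averaged spectral measures with Lebesgue measure when the random parameters have densities. We know of no earlier inequality of the type \eqref{eq:intro1}, and of no earlier example in which $\sigma$ and $\tau$ are mutually singular for i.i.d.\ coefficients. The tools that we borrow are credited where they are used.

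The material is arranged in the following way. Section~\ref{sec:limits} constructs $\sigma$ and $\tau$ and bounds the rates of convergence (Theorem~\ref{theo:limits}). Section~\ref{sec:intervals} proves \eqref{eq:intro1}, which is Theorem~\ref{theo:main}. In these two sections $J_n$ may also have an independent i.i.d.\ diagonal, so that the one-dimensional Anderson model is included. Section~\ref{sec:origin} proves the sharpness statements (Theorems~\ref{theo:atom} and~\ref{theo:origin}), and Section~\ref{sec:singular} proves generic mutual singularity (Theorem~\ref{theo:singular}). Three auxiliary results are collected in the Appendix.

\section{Christoffel functions and the limit measures}\label{sec:limits}

In this section and the next we work with a wider class of models. Let $(c_n)_{n\in\mathbb Z}$ be real i.i.d.\ random variables, independent of $(a_n)_{n\in\mathbb Z}$, and let $J_n$ have the diagonal entries $c_1,\dots,c_n$. The setting of the Introduction is the case $c_n\equiv0$. Consider the difference equation
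\begin{equation}\label{eq:diff}
\sqrt{a_{j-1}}\,\psi_{j-1}+c_j\psi_j+\sqrt{a_j}\,\psi_{j+1}=x\psi_j.
\end{equation}
Its solution with $\psi_0=0$, $\psi_1=1$ is $\psi_{j+1}=p_j(x)$, where $p_j$ is the orthonormal polynomial of degree $j$. The \emph{Christoffel function} is
\[
\Lambda_n(x):=\Big(\sum_{j=0}^{n-1}p_j(x)^2\Big)^{-1}\in(0,1],
\]
and $q_{j,n}^2=\Lambda_n(\lambda_j^{(n)})$.

\begin{proposition}\label{prop:christoffel}
For all $x\in\R$ and $n\ge1$ we have $\E\Lambda_n(x)\le2/\sqrt n$.
\end{proposition}

\begin{proof}
The vectors $(\psi_0,\dots,\psi_{n+1})$ that satisfy \eqref{eq:diff} for $1\le j\le n$ form a two-dimensional subspace of $\R^{n+2}$. Let $\Gamma$ be the orthogonal projection onto it. Every $\psi$ in the subspace satisfies $\psi_j^2\le\Gamma(j,j)\|\psi\|^2$.

For $1\le k\le n$, let $\Lambda^{+}_{(k)}$ and $\Lambda^{-}_{(k)}$ be the values of $\Lambda_n(x)$ computed from the sequences $(a_{k+j},c_{k+j})_{j\ge1}$ and $(a_{k-1-j},c_{k-j})_{j\ge1}$, respectively. They are independent copies of $\Lambda_n(x)$. Choose $\psi\neq0$ in the subspace with $\psi_k=0$. There are at most $n$ indices on each side of $k$, so
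\[
\|\psi\|^2\le\frac{\psi_{k-1}^2}{\Lambda^-_{(k)}}+\frac{\psi_{k+1}^2}{\Lambda^+_{(k)}}
\le\frac{\psi_{k-1}^2+\psi_{k+1}^2}{\Lambda^-_{(k)}\Lambda^+_{(k)}}.
\]
Hence $\Lambda^-_{(k)}\Lambda^+_{(k)}\le\Gamma(k-1,k-1)+\Gamma(k+1,k+1)$. The sum of the right-hand sides over $k$ is at most $2\,\Tr\Gamma=4$. Taking expectations, we get $n\,(\E\Lambda_n(x))^2\le4$.
\end{proof}

We write $d(\nu,\nu'):=\sup_x|\nu((-\infty,x])-\nu'((-\infty,x])|$ for the Kolmogorov distance. The assertions about $\sigma$ in the next theorem are standard, cf.\ \cite[Proposition 2.1]{KV}.

\begin{theorem}\label{theo:limits}
There are probability measures $\sigma$ and $\tau$ on $\R$, both without atoms, such that
\begin{equation}\label{eq:rates}
d(\E\sigma_n,\sigma)\le\frac1n,\qquad d(\E\tau_n,\tau)\le\frac2{\sqrt n},\qquad n\ge1.
\end{equation}
Moreover, $\sigma_n\to\sigma$ weakly, almost surely.
\end{theorem}

\begin{proof}
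If $m\ge n$, the moments of $\tau_m$ and $\tau_n$ agree up to order $2n-2$. Lemma~\ref{lem:CMS} and Proposition~\ref{prop:christoffel} then give $d(\E\tau_m,\E\tau_n)\le2/\sqrt n$. Thus the distribution functions of $\E\tau_n$ converge uniformly, at the stated rate, to that of a probability measure $\tau$. Since $\E\tau_n(\{x\})\le\E\Lambda_n(x)\to0$, this measure has no atoms.

Let $N_m(x)$ be the number of eigenvalues of $J_m$ in $(-\infty,x]$. Replacing one coefficient $a_j$ by $0$ is a perturbation with one positive and one negative eigenvalue, so it changes this number by at most $1$. Cut $J_m$ into $l=\lfloor m/n\rfloor$ blocks of size $n$ and a remainder. Then $N_m(x)$ differs by at most $l+n$ from a sum of $l$ independent copies of $N_n(x)$. By the strong law of large numbers, almost surely every limit point of $N_m(x)/m$ is within $1/n$ of $\E N_n(x)/n$, for every $n$. Consequently $N_m(x)/m$ converges almost surely to a constant $F(x)$, and $|F(x)-\E N_n(x)/n|\le1/n$. So $F$ is a distribution function. It is continuous because the eigenvalues are simple, which gives $\E\sigma_n(\{x\})\le1/n$.
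\end{proof}

\section{Comparison on intervals}\label{sec:intervals}

In this section we prove \eqref{eq:intro1}. We count the eigenvalues in $[s,t]$ by a rule that assigns each of them to a single index, and then we average over $s$ and $t$. The Lebesgue measure of a set $W$ is denoted by $|W|$, and the Cauchy transform of a measure $\nu$ is the function $\int(z-\lambda)^{-1}d\nu(\lambda)$.

\subsection{Two deterministic lemmas}

Fix $n$, and let $J_{[k,l]}$ be the block of $J_n$ with indices $k,\dots,l$. Let $\nu_j^+$ and $\nu_j^-$ be the spectral measures of $J_{[j,n]}$ and $J_{[1,j]}$ at the basis vector $e_j$, and let $X_j$ and $Y_j$ be their Cauchy transforms. With $X_{n+1}=Y_0=0$, we have
\begin{equation}\label{eq:XY}
\frac1{X_j(z)}=z-c_j-a_jX_{j+1}(z),\qquad\frac1{Y_j(z)}=z-c_j-a_{j-1}Y_{j-1}(z).
\end{equation}

The first lemma is a form of the renormalized oscillation theorem of Gesztesy--Simon--Teschl \cite{GST}; for finite Jacobi matrices see Ammann--Teschl \cite[Theorem 1.2]{AT}. We give a short proof.

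\begin{lemma}\label{lem:count}
Let $s<t$, and suppose that neither number is an eigenvalue of a block $J_{[k,l]}$. Then
\[
n\,\sigma_n([s,t])=\card\Big\{1\le j\le n:\ 0<\frac1{X_j(t)}-a_{j-1}Y_{j-1}(s)\le t-s\Big\}.
\]
\end{lemma}

\begin{proof}
Let $D_j$ be the diagonal matrix whose first $j$ entries are $s$ and whose other entries are $t$, and let $i_j$ be the number of positive eigenvalues of $D_j-J_n$. Then $i_0-i_n=n\,\sigma_n([s,t])$. Deleting row and column $j$ from $D_{j-1}-J_n$ or from $D_j-J_n$ leaves the same invertible matrix $(s-J_{[1,j-1]})\oplus(t-J_{[j+1,n]})$. By \eqref{eq:XY}, the two Schur complements are
\[
\Delta_j:=\frac1{X_j(t)}-a_{j-1}Y_{j-1}(s)\qquad\text{and}\qquad\Delta_j-(t-s).
\]
By the law of inertia, $i_{j-1}-i_j$ equals $1$ if $0<\Delta_j\le t-s$, and $0$ otherwise. Now sum over $j$.
\end{proof}

The second lemma is a local version of Boole's classical identity, which is \eqref{eq:boole} below. It will be important that the window $[x,x+4r]$ does not extend to the left of $x$.

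\begin{lemma}\label{lem:boole}
Let $G$ be the Cauchy transform of a finitely supported probability measure $\nu$. For all $v_1<v_2$,
\begin{equation}\label{eq:boole}
|\{t\in\R:\ v_1<1/G(t)<v_2\}|=v_2-v_1.
\end{equation}
If $x\in\R$ and $0\le v_1<v_2\le r$, then
\begin{equation}\label{eq:localboole}
|\{t\in[x,x+4r]:\ v_1<1/G(t)<v_2\}|\ge\frac{v_2-v_1}{4}\,\nu([x,x+r]).
\end{equation}
\end{lemma}

\begin{proof}
If $\nu$ has $N$ atoms, the zeros of $G$ divide the line into $N$ intervals, and on each of them $1/G$ increases from $-\infty$ to $+\infty$ with positive derivative. Let $\lambda_i=\lambda_i(v)$ be the solution of $1/G=v$ in the $i$th interval, and put $w_i:=\lambda_i'(v)>0$. Then
\[
G_v(z):=\frac1{1/G(z)-v}=\sum_{i=1}^N\frac{w_i}{z-\lambda_i}.
\]
Since $G_v(z)\sim1/z$ at infinity, $\nu_v:=\sum_iw_i\delta_{\lambda_i}$ is a probability measure, and $\nu_0=\nu$. The substitutions $t=\lambda_i(v)$ give the usual spectral averaging formula: for any interval $W$,
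\begin{equation}\label{eq:averaging}
|\{t\in W:\ v_1<1/G(t)<v_2\}|=\int_{v_1}^{v_2}\nu_v(W)\,dv.
\end{equation}
The case $W=\R$ is \eqref{eq:boole}.

For \eqref{eq:localboole} we may take $x=0$. For $v\ge0$, let $\varphi_v(\lambda):=2r+2v-\lambda$ on $W_v:=[0,2r+2v]$, and $\varphi_v:=0$ elsewhere. We claim that $M(v):=\int\varphi_v\,d\nu_v$ is non-decreasing. Since $0<\lambda_i'\le1$, each $\lambda_i$ meets each endpoint of $W_v$ at most once. At the left endpoint this causes an upward jump of $M$, and at the right endpoint it causes no jump. Comparing residues in the identity $\partial_vG_v=G_v^2$, we find
\[
w_i'=2w_i\sum_{k\ne i}\frac{w_k}{\lambda_i-\lambda_k}.
\]
Therefore, for all other values of $v$,
\[
M'(v)=2\,\nu_v(W_v)+\sum_{i,k}w_iw_k\,\frac{\varphi_v(\lambda_i)-\varphi_v(\lambda_k)}{\lambda_i-\lambda_k},
\]
where the quotient means $\varphi_v'(\lambda_i)$ if $i=k$. Each quotient is at least $-1$, because $\varphi_v(\lambda)+\lambda$ is non-decreasing in $\lambda$. It vanishes unless $\lambda_i$ or $\lambda_k$ belongs to $W_v$. So the double sum is at least $-2\nu_v(W_v)$, and the claim follows.

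For $0\le v\le r$ we now have
\[
4r\,\nu_v([0,4r])\ge M(v)\ge M(0)\ge r\,\nu([0,r]).
\]
Inserting this in \eqref{eq:averaging} gives \eqref{eq:localboole}.
\end{proof}

\subsection{The square-root inequality}

We first bound the product of the masses of two separated intervals.

\begin{proposition}\label{prop:separated}
If $x\in\R$, $r>0$ and $\ell\ge8r$, then
\begin{align}
\tau([x,x+r])\,\tau([x+8r,x+\ell])&\le2^{17}\,\sigma([x,x+5\ell]),\label{eq:sepright}\\
\tau([x-r,x])\,\tau([x-\ell,x-8r])&\le2^{17}\,\sigma([x-5\ell,x]).\label{eq:sepleft}
\end{align}
\end{proposition}

\begin{proof}
We begin by proving that
\begin{equation}\label{eq:onescale}
\tau([0,1])\,\tau([8,16])\le2^{12}\int_{[0,40]}\min(\lambda,4)\,d\sigma(\lambda).
\end{equation}
Fix $3\le j\le n$, and define
\[
S_j:=\{s\in[0,4]:\ |a_{j-2}Y_{j-1}(s)|\le1\},\qquad
T_j:=\{t\in[8,40]:\ 1<1/X_j(t)<3\}.
\]
By \eqref{eq:localboole} with $x=r=8$, we have $|T_j|\ge\frac12\nu_j^+([8,16])$. We also have
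\begin{equation}\label{eq:Sj}
|S_j|\ge\tfrac1{32}\,\nu_{j-2}^-([0,1]).
\end{equation}
To see this, put $L(s):=(s-c_{j-1})/a_{j-2}$, so that $a_{j-2}Y_{j-1}=1/(L-Y_{j-2})$ by \eqref{eq:XY}. There are three cases.
\begin{itemize}
\item[1)] If $L\ge3$ on $[0,4]$, then $S_j$ contains the points of $[0,4]$ where $\frac12<1/Y_{j-2}<1$. Apply \eqref{eq:localboole} with $x=0$, $r=1$.
\item[2)] If $L\le7$ on $[0,4]$, then $S_j$ contains the points of $[0,4]$ where $0<1/Y_{j-2}<\frac18$. Apply \eqref{eq:localboole} in the same way.
\item[3)] Otherwise $L(4)-L(0)>4$, that is, $a_{j-2}<1$. By \eqref{eq:boole}, the set where $|1/Y_{j-1}|<a_{j-2}$ has measure less than $2$, so $|S_j|\ge2$.
\end{itemize}
In each case \eqref{eq:Sj} follows.

If $a_{j-1}\le a_{j-2}$ and $(s,t)\in S_j\times T_j$, then
\[
0<\frac1{X_j(t)}-a_{j-1}Y_{j-1}(s)<4\le t-s.
\]
Integrating the identity of Lemma~\ref{lem:count}, we obtain
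\[
\int_0^4\!\int_8^{40}\sigma_n([s,t])\,dt\,ds\ge\frac1{64n}\sum_{j=3}^n\mathbf 1_{\{a_{j-1}\le a_{j-2}\}}\,\nu_{j-2}^-([0,1])\,\nu_j^+([8,16]).
\]
The three factors in each term depend on disjoint sets of entries, so they are independent. The first has expectation at least $1/2$. The measures $\nu_{j-2}^-$ and $\nu_j^+$ are distributed as $\tau_{j-2}$ and $\tau_{n-j+1}$. Take expectations and let $n\to\infty$. By \eqref{eq:rates},
\[
\frac{\tau([0,1])\,\tau([8,16])}{128}\le\int_0^4\!\int_8^{40}\sigma([s,t])\,dt\,ds\le32\int_{[0,40]}\min(\lambda,4)\,d\sigma(\lambda),
\]
which is \eqref{eq:onescale}.

Our class of models is invariant under the maps $J_n\mapsto(J_n-x)/\rho$ with $\rho>0$. Put $r_i:=2^ir$, and let $m$ be the largest integer with $8r_m\le\ell$. The intervals $[x+8r_i,x+16r_i]$, $0\le i\le m$, cover $[x+8r,x+\ell]$, and $40r_m\le5\ell$. Apply \eqref{eq:onescale} at each of the scales $\rho=r_i$, use $[x,x+r]\subset[x,x+r_i]$, and add. The left-hand side of \eqref{eq:sepright} is then at most
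\[
2^{12}\int_{[x,x+5\ell]}\ \sum_{i:\ \lambda-x\le40r_i}\min\Big(\frac{\lambda-x}{r_i},4\Big)\,d\sigma(\lambda).
\]
At most four of the ratios $(\lambda-x)/r_i$ lie in $(4,40]$, and those that do not exceed $4$ add up to at most $8$. The inner sum is thus at most $24$, and \eqref{eq:sepright} follows.

Finally, conjugation by $\mathrm{diag}(1,-1,1,\dots)$ turns $-J_n$ into the model with diagonal entries $-c_j$. Inequality \eqref{eq:sepright} for that model gives \eqref{eq:sepleft}.
\end{proof}

\begin{theorem}\label{theo:main}
Let $(a_n)$ be positive i.i.d.\ random variables, and let $(c_n)$ be real i.i.d.\ random variables independent of them. Then, for every interval $I\subset\R$,
\[
\tau(I)^2\le C\,\sigma(I),
\]
where $C$ is an absolute constant. One may take $C=2^{36}$.
\end{theorem}

\begin{proof}
It suffices to treat a compact interval $I$ of positive length. Take any $\theta>0$ with $\theta^2\ge2^{17}\sigma(I)$. By \eqref{eq:sepright},
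\begin{equation}\label{eq:rule}
\tau([x,x+r])=\theta,\quad[x,x+5\ell]\subset I\quad\Longrightarrow\quad\tau([x+8r,x+\ell])\le\theta,
\end{equation}
where the last interval is empty if $\ell<8r$. The mirror image of this implication holds by \eqref{eq:sepleft}.

Call an interval $I_0=[y,y+\ell]$ \emph{central} if $[y-5\ell,y+6\ell]\subset I$. We claim that a central interval has $\tau(I_0)\le17\theta$. We may assume that $\tau(I_0)>\theta$. Since $\tau$ has no atoms, $I_0$ has a shortest subinterval $[x,x+r]$ of mass $\theta$, and every subinterval of $I_0$ of length at most $r$ has mass at most $\theta$. Hence $I_0\cap[x-7r,x+8r]$ has mass at most $15\theta$. The rest of $I_0$ lies in
\[
[x+r-\ell,\,x-7r]\cup[x+8r,\,x+\ell].
\]
Each of these two intervals has mass at most $\theta$, by \eqref{eq:rule} and by its mirror image based at $x+r$. This proves the claim.

After a translation, write $I=[0,5\ell]$. The middle part $[\ell,4\ell]$ is the union of $15$ central intervals of length $\ell/5$, so its mass is at most $255\theta$. If $\tau([0,\ell])>\theta$, choose $r$ with $\tau([0,r])=\theta$. Then $\tau([8r,\ell])\le\theta$ by \eqref{eq:rule}. Every interval $[\rho,6\rho/5]$ with $0<\rho\le\ell$ is central. Since $(6/5)^{12}>8$, at most $12$ of these cover $[r,\min(8r,\ell)]$. Thus in all cases
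\[
\tau([0,\ell])\le(2+12\cdot17)\,\theta=206\,\theta.
\]
The same bound holds for $[4\ell,5\ell]$. Altogether $\tau(I)\le667\theta$, and the theorem follows because $667^2<2^{19}$.
\end{proof}

In particular, if the distribution function of $\sigma$ has modulus of continuity $\omega$ on an interval, then that of $\tau$ has modulus of continuity $\sqrt{C\omega}$ on the same interval.

We have made no attempt to optimize $C$. It must exceed $4/3$: for $a_n\equiv1$, $c_n\equiv0$ and $I=[-\sqrt2,\sqrt2]$, we have $\sigma(I)=\frac12$ and $\tau(I)=\frac12+\frac1\pi$. Also, independence cannot be weakened to stationarity and ergodicity. If $c_n\equiv0$ and the $a_n$ alternate between $1$ and $2$, with the phase chosen by a fair coin, then $\sigma$ vanishes near the origin while $\tau(\{0\})=1/4$.

\section{Asymptotics at the origin}\label{sec:origin}

From now on $c_n\equiv0$. In this section $\mu$ is non-degenerate and otherwise arbitrary, and we show that the square roots in Theorems~\ref{theo:limits} and~\ref{theo:main} are attained.

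\subsection{An auxiliary Markov chain}

Put $R_j:=a_{2j-1}/a_{2j}$ and $\Pi_k:=R_1\cdots R_k$, with $\Pi_0:=1$. Let $R$ denote a generic copy of $R_1$; it has the same law as $1/R$. Define
\[
g_R(u):=\frac u{u+R},\qquad Qf(u):=\E f(g_R(u)).
\]
Then $Q$ is the transition operator of the Markov chain $u_k=g_{R_k}(u_{k-1})$ on $(0,1]$. Since $1/u_k=1+R_k/u_{k-1}$, we have for $k\ge1$
\begin{equation}\label{eq:chain}
u_k=\frac1{\Pi_k\Sigma_k}=1-\frac{\Sigma_{k-1}}{\Sigma_k},\qquad\text{where}\quad\Sigma_k:=\frac1{u_0}+\sum_{j=1}^k\frac1{\Pi_j}.
\end{equation}
The random walk $\log\Pi_k$ is symmetric. So almost surely $\Pi_k\le1$ infinitely often, and $\Sigma_k\to\infty$. Let $(v_k)$ be a second trajectory, driven by the same $R_j$, with $v_0\le u_0$. It follows from \eqref{eq:chain} that almost surely, for all starting points,
\begin{equation}\label{eq:twofacts}
\sum_{k}u_k=\infty,\qquad\frac{v_k}{u_k}\nearrow1.
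\end{equation}

A Borel measure $\nu$ on $(0,1]$, possibly of infinite mass, will be called \emph{normalized} if $\int u\,d\nu(u)=1$. The variable $1/u_k$ obeys a critical affine recursion, and the uniqueness argument below follows the method of Babillot--Bougerol--Elie \cite{BBE} and Peign\'e--Woess \cite{PW}. Because of \eqref{eq:twofacts}, it needs no moments here.

\begin{lemma}\label{lem:unique}
The following properties hold:
\begin{itemize}
\item[1)] If $\int u\,d\nu<\infty$ and $\nu Q\le\nu$, then $\nu Q=\nu$.
\item[2)] There is at most one normalized measure with $\nu Q=\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
In 1), the measure $\eta:=\nu-\nu Q$ is positive and satisfies $\sum_{k\ge0}\eta Q^k\le\nu$. Integrating the function $u$, we get $\int\E(\sum_ku_k)\,d\eta(u_0)<\infty$. By \eqref{eq:twofacts}, $\eta=0$.

For 2), let $\nu$ be normalized and invariant, and let $\mathbb P$ be the law of $(R_j)_{j\ge1}$. The map
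\[
(u_0,R_1,R_2,\dots)\mapsto(u_1,R_2,R_3,\dots)
\]
preserves $\nu\otimes\mathbb P$. Let $f$ be continuous with compact support in $(0,1]$. By \eqref{eq:twofacts} and Lemma~\ref{lem:hopf}, the limit
\[
\Phi:=\lim_{N\to\infty}\frac{\sum_{k<N}f(u_k)}{\sum_{k<N}u_k}
\]
exists almost everywhere, is invariant, and satisfies $\int\Phi\,u_0\,d(\nu\otimes\mathbb P)=\int f\,d\nu$. The quotient $f(u)/u$ is a bounded, uniformly continuous function of $\log u$. Hence \eqref{eq:twofacts} gives $f(v_k)-f(u_k)=o(u_k)$, and neither the existence nor the value of $\Phi$ depends on $u_0$. So $\Phi$ is a shift-invariant function of the i.i.d.\ sequence $(R_j)$, and is almost surely constant. This constant equals $\int f\,d\nu$. It can be computed from the trajectory with $u_0=1$, so it does not depend on $\nu$.
\end{proof}

The next lemma is where non-degeneracy enters.

\begin{lemma}\label{lem:tight}
There is a constant $K=K(\mu)$ with the following property. If a random variable $U$ with values in $(0,1]$ is independent of $R$ and stochastically dominates $g_R(U)$, then $\E U^{1/4}\le K\,\E U$.
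\end{lemma}

\begin{proof}
Since $\mu$ is not a point mass, the Cauchy--Schwarz inequality gives $\E R^{-1/4}=\E a_1^{-1/4}\,\E a_1^{1/4}\in(1,\infty]$. Choose $\delta>0$ such that $\gamma:=\E(\delta+R)^{-1/4}>1$. Then
\[
\E U^{1/4}\ge\E\big(U^{1/4}(U+R)^{-1/4}\big)\ge\gamma\,\E\big(U^{1/4}\mathbf 1_{\{U\le\delta\}}\big).
\]
Therefore $(1-1/\gamma)\,\E U^{1/4}\le\E(U^{1/4}\mathbf 1_{\{U>\delta\}})\le\delta^{-3/4}\,\E U$.
\end{proof}

Let $\mathcal K$ be the set of normalized measures with $\int u^{1/4}d\nu\le K$. For these measures,
\begin{equation}\label{eq:tight}
\int_{(0,\delta)}u^{1/2}\,d\nu\le K\delta^{1/4},\qquad 0<\delta<1.
\end{equation}
It follows that $\mathcal K$ is sequentially compact under vague convergence, and that vague convergence in $\mathcal K$ implies weak convergence of the finite measures $u^{1/2}d\nu$. Define
\[
h(u,v):=\frac1{1/u+1/v-1},\qquad\mathcal H(\nu):=\iint h(u,v)\,d\nu(u)\,d\nu(v).
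\]
On $(0,1]^2$ we have $uv\le h(u,v)\le\sqrt{uv}$. Hence $\mathcal H$ is finite and continuous on $\mathcal K$.

\subsection{The Christoffel number at the origin}

\begin{theorem}\label{theo:atom}
Let $\mu$ be non-degenerate. There is exactly one normalized measure $\nu_*$ with $\nu_*Q=\nu_*$, and the number $\kappa:=\mathcal H(\nu_*)$ lies in $(1,\infty)$. As $n\to\infty$ through odd integers,
\begin{equation}\label{eq:atom}
\E\tau_n(\{0\})\sim\sqrt{\frac2{\pi\kappa n}}.
\end{equation}
In particular, $\liminf\sqrt n\,d(\E\tau_n,\tau)\ge(2\pi\kappa)^{-1/2}$ along odd $n$.
\end{theorem}

\begin{proof}
For $n=2m+1$, the matrix $J_n$ has a null vector with $\psi_{2k}=0$ and $\psi_{2k+1}^2=\Pi_k$. Thus
\[
\tau_n(\{0\})=U_m:=\frac1{\Pi_0+\dots+\Pi_m}.
\]
Let $\pi_m$ be the law of $U_m$. Then $\pi_{m+1}=\pi_mQ$ and $U_{m+1}\le U_m$, so Lemma~\ref{lem:tight} applies to $U_m$. For $0<s<1$, put
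\[
\Psi(s):=\sum_{m\ge0}s^m\,\E U_m,\qquad\nu_s:=\frac1{\Psi(s)}\sum_{m\ge0}s^m\pi_m.
\]
We have $\nu_s\in\mathcal K$ and $s\,\nu_sQ\le\nu_s$. Let $\nu$ be a vague limit of $\nu_s$ along a sequence $s\to1$. If $f\ge0$ is continuous with compact support, then $Qf\ge0$ is continuous, and
\[
\int Qf\,d\nu\le\liminf\int Qf\,d\nu_s\le\int f\,d\nu.
\]
By Lemma~\ref{lem:unique}, $\nu$ is the unique normalized invariant measure $\nu_*$. Hence $\nu_s\to\nu_*$ and $\mathcal H(\nu_s)\to\kappa<\infty$. Invariance gives $\nu_*(\{1\})=0$, and $h(u,v)>uv$ for $u,v<1$, so $\kappa>1$.

For $0\le k\le m$ we can write
\[
\frac{\Pi_k}{\Pi_0+\dots+\Pi_m}=h\Big(\frac{\Pi_k}{\Pi_0+\dots+\Pi_k},\ \frac{\Pi_k}{\Pi_k+\dots+\Pi_m}\Big).
\]
The two arguments are independent, and their laws are $\pi_k$ and $\pi_{m-k}$, because $1/R$ has the law of $R$. The left-hand sides add up to $1$ as $k$ runs from $0$ to $m$. Taking expectations, multiplying by $s^m$ and summing over $m$, we get
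\[
\frac1{1-s}=\Psi(s)^2\,\mathcal H(\nu_s).
\]
So $\Psi(s)\sim(\kappa(1-s))^{-1/2}$. Since $\E U_m$ is monotone, the Tauberian theorem for power series \cite[Section XIII.5]{Fel} gives $\E U_m\sim(\pi\kappa m)^{-1/2}$, which is \eqref{eq:atom}. Finally, $\tau$ has no atoms, so $d(\E\tau_n,\tau)\ge\frac12\E\tau_n(\{0\})$.
\end{proof}

The number $\E U_m$ is also the survival probability of a critical branching process in a random environment, and its order $m^{-1/2}$ is known in that theory \cite{AGKV}. The splitting at $k$ used above is in the spirit of Sparre Andersen's identities for random walks. The point of \eqref{eq:atom} for us is that its constant is also the one that relates $\sigma$ to $\tau$.

\subsection{Small intervals around the origin}

In the next proof, the stationary law of a continued fraction is compared with the invariant measure of a limiting chain. A comparison of this kind was used for Lyapunov exponents by Giacomin--Greenblatt \cite{GG}, under regularity and moment assumptions.

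\begin{theorem}\label{theo:origin}
Let $\mu$ be non-degenerate, and let $\kappa$ be as in Theorem~\ref{theo:atom}. Then $\sigma([-\varepsilon,\varepsilon])$ and $\tau([-\varepsilon,\varepsilon])$ are slowly varying as $\varepsilon\to0$, and
\[
\lim_{\varepsilon\to0}\frac{\sigma([-\varepsilon,\varepsilon])}{\tau([-\varepsilon,\varepsilon])^2}=\kappa.
\]
\end{theorem}

\begin{proof}
For a probability measure $\rho$ on $\R$ and $t>0$, write $\widehat\rho(t):=\int(1+tx^2)^{-1}d\rho(x)$. If $\rho$ is symmetric, this is $z$ times its Cauchy transform at $z=i/\sqrt t$. By \eqref{eq:XY},
\[
\widehat\tau_n(t)=f_1\circ\dots\circ f_{n-1}(1),\qquad f_j(v):=\frac1{1+ta_jv}.
\]
In the variable $\log v$, the map $f_j$ is Lipschitz on $(0,1]$ with constant $ta_j/(1+ta_j)$. So for $m>n$,
\[
|\log\widehat\tau_m(t)-\log\widehat\tau_n(t)|\le\log(1+ta_n)\prod_{j=1}^{n-1}\frac{ta_j}{1+ta_j}.
\]
The lower limit of the right-hand side is almost surely $0$, so $\widehat\tau_n(t)$ converges almost surely to a limit $V(t)\in(0,1)$.

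The $k$th diagonal entry of $(z-J_n)^{-1}$ is $(1/X_k+1/Y_k-z)^{-1}$; this is the finite form of the decoupling formula used in \cite{LP}. Hence the $k$th diagonal entry of $(1+tJ_n^2)^{-1}$ is $h(zX_k,zY_k)$. The two arguments are independent, and they are distributed as $\widehat\tau_{n-k+1}(t)$ and $\widehat\tau_k(t)$. Averaging over $k$ and letting $n\to\infty$, we obtain
\begin{equation}\label{eq:hats}
\widehat\tau(t)=\E V(t),\qquad\widehat\sigma(t)=\E\,h(V(t),V'(t)),
\end{equation}
where $V'$ is an independent copy of $V$. Two steps of the continued fraction give
\begin{equation}\label{eq:twostep}
V(t)=g_{R_1}\Big(\widetilde V(t)+\frac1{ta_2}\Big)\ge g_{R_1}(\widetilde V(t)),
\end{equation}
where $\widetilde V$ is the copy of $V$ built from $a_3,a_4,\dots$. So Lemma~\ref{lem:tight} applies to $V(t)$.

To obtain slow variation as well, we follow two values of $t$ at once. The pair $(V(t),V(2t))$ lies in
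\[
\mathcal X:=\{(u,v):\ 0<u\le1,\ u/2\le v\le u\}.
\]
Let $\zeta_t$ be its law divided by $\widehat\tau(t)$. The first marginal of $\zeta_t$ belongs to $\mathcal K$. So every sequence $t\to\infty$ has a subsequence along which $\zeta_t$ converges vaguely on $\mathcal X$, and by \eqref{eq:tight} the limit $\zeta$ satisfies $\int u\,d\zeta=1$.

For $f\ge0$ continuous with compact support in $\mathcal X$, define
\[
\mathcal Qf(u,v):=\E f(g_R(u),g_R(v)),\qquad
\mathcal Q_tf(u,v):=\E f\Big(g_{R_1}\big(u+\tfrac1{ta_2}\big),\,g_{R_1}\big(v+\tfrac1{2ta_2}\big)\Big).
\]
The arguments stay in $\mathcal X$, because $g_R$ is increasing and concave, with $g_R(0)=0$ and $g_R<1$. By \eqref{eq:twostep}, $\int f\,d\zeta_t=\int\mathcal Q_tf\,d\zeta_t$. Also $\mathcal Q_tf\to\mathcal Qf$ uniformly, by uniform continuity and dominated convergence. Inserting a compactly supported cutoff in the last integral and passing to the limit, we get $\int f\,d\zeta\ge\int\mathcal Qf\,d\zeta$. Thus $\zeta\mathcal Q\le\zeta$.

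Part 1) of Lemma~\ref{lem:unique} holds for $\mathcal Q$ with the same proof, so $\zeta$ is invariant. Let $0<\delta<1/2$. By \eqref{eq:twofacts}, a trajectory $(u_k,v_k)$ almost surely enters the set $\mathcal X_\delta:=\{(u,v)\in\mathcal X: v\ge(1-\delta)u\}$, and it never leaves this set. So the restriction $\zeta^\delta$ of $\zeta$ to $\mathcal X_\delta$ satisfies $\zeta^\delta\mathcal Q\le\zeta^\delta$, and is also invariant. Then $\zeta-\zeta^\delta$ is an invariant measure that gives no mass to $\mathcal X_\delta$. Since trajectories enter $\mathcal X_\delta$ almost surely, this measure is zero. As $\delta$ is arbitrary, $\zeta$ is carried by the diagonal $u=v$, and by part 2) of Lemma~\ref{lem:unique} its marginal is $\nu_*$.

The limit is therefore the same for all subsequences. Using \eqref{eq:tight} and \eqref{eq:hats}, we conclude that
\[
\frac{\widehat\tau(2t)}{\widehat\tau(t)}=\int v\,d\zeta_t\longrightarrow1,\qquad
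\frac{\widehat\sigma(t)}{\widehat\tau(t)^2}\longrightarrow\mathcal H(\nu_*)=\kappa.
\]
Hence also $\widehat\sigma(2t)/\widehat\sigma(t)\to1$. Being monotone, $\widehat\sigma$ and $\widehat\tau$ are slowly varying. Finally, for $y\ge0$,
\[
\Big|\mathbf 1_{\{y\le1\}}-\frac1{1+y}\Big|=\frac{\min(y,1)}{1+y}\le3\Big(\frac1{1+y}-\frac1{1+2y}\Big).
\]
Taking $y=tx^2$ and $t=\varepsilon^{-2}$, we find for $\rho=\sigma$ and for $\rho=\tau$ that
\[
|\rho([-\varepsilon,\varepsilon])-\widehat\rho(t)|\le3\big(\widehat\rho(t)-\widehat\rho(2t)\big)=o(\widehat\rho(t)).
\]
This proves the theorem.
\end{proof}

\begin{corollary}\label{cor:dyson}
If $0<\mathrm{Var}(\log a_1)<\infty$, then
\[
\tau([-\varepsilon,\varepsilon])\sim\sqrt{\frac{\mathrm{Var}(\log a_1)}{\kappa}}\ \frac1{2|\log\varepsilon|},\qquad\varepsilon\to0.
\]
\end{corollary}

\begin{proof}
By \cite[Theorem 1.1]{KV}, applied to the edge weights $\sqrt{a_n}$, we have $\sigma([-\varepsilon,\varepsilon])\sim\mathrm{Var}(\log\sqrt{a_1})/\log^2\varepsilon$. Combine this with Theorem~\ref{theo:origin}.
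\end{proof}

As an illustration, let $\mu$ be a gamma distribution with shape parameter $\beta>0$. Then $R$ has density $y^{\beta-1}(1+y)^{-2\beta}/B(\beta,\beta)$, and
\[
d\nu_*(u)=\beta(1-u)^{\beta-1}\,\frac{du}u.
\]
Indeed, this measure is normalized, and under it $\xi=1/u-1$ has density $\beta\xi^{\beta-1}(1+\xi)^{-\beta}$. One step of the chain replaces $\xi$ by $R/u$, whose density is
\[
\frac{\beta\,\xi^{\beta-1}}{B(\beta,\beta)}\int_0^1\frac{u^{\beta-1}(1-u)^{\beta-1}}{(1+u\xi)^{2\beta}}\,du=\beta\,\xi^{\beta-1}(1+\xi)^{-\beta},
\]
by Euler's integral. Expanding $h(u,v)/(uv)=1/(1-(1-u)(1-v))$ in a geometric series, we get
\[
\kappa=\beta^2\sum_{j=0}^\infty\frac1{(\beta+j)^2}=\beta^2\,\mathrm{Var}(\log a_1),\qquad
\tau([-\varepsilon,\varepsilon])\sim\frac1{2\beta|\log\varepsilon|}.
\]
So $\kappa=\pi^2/6$ for exponential coefficients, and $\kappa$ takes every value in $(1,\infty)$ as $\beta$ varies.

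\section{Mutual singularity}\label{sec:singular}

In this section we show that Theorem~\ref{theo:main} has no analogue for Borel sets. The coefficients will be bounded, so all the hypotheses of \cite{LP} are satisfied.

For probability measures $\rho,\rho'$ on $[-2,2]$, define the \emph{overlap}
\[
\ovl(\rho,\rho'):=\inf_S\big(\rho(S)+\rho'(S^c)\big)=\inf_f\Big(\int f\,d\rho+\int(1-f)\,d\rho'\Big),
\]
where $S$ runs over Borel sets and $f$ over continuous functions with values in $[0,1]$. The overlap is upper semicontinuous under weak convergence, and it vanishes exactly when $\rho$ and $\rho'$ are mutually singular. For positive coefficients,
\begin{equation}\label{eq:ovn}
\ovl(\sigma_n,\tau_n)=\sum_{j=1}^n\min\big(1/n,\ q_{j,n}^2\big).
\end{equation}
The next lemma combines an estimate of the type introduced by Wegner \cite{Weg} with an argument of Dombrowski \cite{Dom}.

\begin{lemma}\label{lem:overlap}
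If $\mu$ is carried by $[0,1]$ and has a density there that is bounded and bounded away from zero, then $\E\,\ovl(\sigma_n,\tau_n)\to0$.
\end{lemma}

\begin{proof}
Let $M$ bound the density, and let $0<s<t$. Almost surely $s$ and $t$ are not eigenvalues of any block. By Lemma~\ref{lem:count} and \eqref{eq:XY}, $n\,\sigma_n([s,t])$ is the number of indices $j$ with
\[
s\le a_jX_{j+1}(t)+a_{j-1}Y_{j-1}(s)<t.
\]
For such an index, one of $X_{j+1}(t)$ and $Y_{j-1}(s)$ is at least $s/2$. Its coefficient is then confined to an interval of length at most $2(t-s)/s$, which is determined by the other variables. Hence $\sigma([s,t])\le4M(t-s)/s$. Since $\sigma$ is symmetric and has no atoms, it is absolutely continuous.

Almost surely there is a subsequence with $\sum_k\sqrt{a_{n_k}}<\infty$. The semi-infinite Jacobi matrix is then a trace class perturbation of a direct sum of finite matrices. Such perturbations preserve the absolutely continuous spectrum (the Kato--Rosenblum theorem), so its spectral measure $\tau_\infty$ is singular with respect to Lebesgue measure. Now $\tau_n\to\tau_\infty$ weakly, because the moments converge, and $\sigma_n\to\sigma$ almost surely. Thus $\limsup\ovl(\sigma_n,\tau_n)\le\ovl(\sigma,\tau_\infty)=0$ almost surely, and bounded convergence finishes the proof.
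\end{proof}

The lemma separates $\sigma_n$ from $\tau_n$ by a set that depends on the realization. To separate the averages, we choose distributions for which a single eigenvalue identifies the realization. Let $\mathcal M$ be the compact metrizable space of probability measures on $[0,1]$ with the weak topology. Those with no atom at $0$ form a dense $G_\delta$ subset $\mathcal M_+$.

\begin{theorem}\label{theo:singular}
The distributions $\mu\in\mathcal M_+$ for which $\sigma$ and $\tau$ are mutually singular form a dense $G_\delta$ subset of $\mathcal M_+$.
\end{theorem}

\begin{proof}
The formulas $\int f\,d\sigma_n=\frac1n\Tr f(J_n)$ and $\int f\,d\tau_n=f(J_n)(1,1)$ make sense when some $a_j$ vanish. They show that $\E\sigma_n$ and $\E\tau_n$ depend continuously on $\mu\in\mathcal M$. For $f\in C^1([-2,2])$, the integrals $\int f\,d\E\sigma_n$ and $\int f\,d\E\tau_n$ converge uniformly on $\mathcal M_+$ by \eqref{eq:rates}, and hence uniformly on $\mathcal M$. So the weak limits $\sigma^\mu$ and $\tau^\mu$ exist for all $\mu\in\mathcal M$ and are continuous in $\mu$. The sets
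\[
\mathcal O_\delta:=\{\mu\in\mathcal M:\ \ovl(\sigma^\mu,\tau^\mu)<\delta\},\qquad\delta>0,
\]
are therefore open. By Baire's theorem, used here as in Simon's work on generic spectra \cite{Sim}, it is enough to prove that each of them is dense.

Let $\mu_0$ be as in Lemma~\ref{lem:overlap}; such measures are dense in $\mathcal M$. Let $\epsilon_n\to0$ be the expectations in that lemma. For each $N$, choose $N$ numbers in $(0,1)$ that are algebraically independent over $\mathbb Q$, in such a way that the uniform measure $\mu_N$ on them converges to $\mu_0$. Write $\E_N$ for expectation when the coefficients have law $\mu_N$. For $0<p<1$, put
\[
\mu=\mu_{p,N}:=p\,\delta_0+(1-p)\,\mu_N.
\]
The vanishing coefficients split the Jacobi matrix into finite blocks. The first block has size $n$ with probability $p(1-p)^{n-1}$. The limiting fraction of indices that lie in blocks of size $n$ is $np^2(1-p)^{n-1}$. Hence
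\begin{equation}\label{eq:blocks}
\tau^\mu=\sum_{n\ge1}p(1-p)^{n-1}\,\E_N\tau_n,\qquad
\sigma^\mu=\sum_{n\ge1}np^2(1-p)^{n-1}\,\E_N\sigma_n.
\end{equation}

Call a word $w=(a_1,\dots,a_{n-1})$ in the $N$ chosen numbers \emph{simple} if its letters are distinct. Denote its reversal by $w^*$, and the quantity \eqref{eq:ovn} by $\ovl(w)$. Let $S$ be the set of all non-zero eigenvalues $\lambda_j^{(n)}$ with $q_{j,n}^2\ge1/n$, as $w$ runs over the simple words of all lengths. For a simple word $w$ we have
\[
\tau_n(S^c)\le\tau_n(\{0\})+\ovl(w),\qquad\sigma_n(S)\le\ovl(w)+\ovl(w^*).
\]
The first bound is immediate from \eqref{eq:ovn}. The second holds because, by Lemma~\ref{lem:words}, an eigenvalue of $w$ can only have been placed in $S$ by $w$ or by $w^*$.

For fixed $n$, the probability that $w$ is simple tends to $1$ as $N\to\infty$. Also $\E_N\ovl(w)=\E_N\ovl(w^*)\to\epsilon_n$, since \eqref{eq:ovn} is bounded and continuous on $(0,1]^{n-1}$. Proposition~\ref{prop:christoffel} gives $\E_N\tau_n(\{0\})\le2/\sqrt n$. By \eqref{eq:blocks} and dominated convergence,
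\[
\limsup_{N\to\infty}\ovl(\sigma^\mu,\tau^\mu)\le\sum_{n\ge1}p(1-p)^{n-1}\Big(\epsilon_n+\frac2{\sqrt n}\Big)+2\sum_{n\ge1}np^2(1-p)^{n-1}\epsilon_n.
\]
The right-hand side tends to $0$ as $p\to0$. Taking first $p$ small and then $N$ large, we obtain elements $\mu_{p,N}$ of $\mathcal O_\delta$ arbitrarily close to $\mu_0$.
\end{proof}

\section{Appendix}

The first result is a classical consequence of the Chebyshev--Markov--Stieltjes inequalities; see \cite[Chapter 2, Section 5]{Akh}.

\begin{lemma}\label{lem:CMS}
Let $\nu$ and $\nu'$ be compactly supported probability measures on $\R$, each with at least $n$ points in its support, whose moments agree up to order $2n-2$. Let $p_0,\dots,p_{n-1}$ be their common orthonormal polynomials. Then, for all $x\in\R$,
\[
|\nu((-\infty,x])-\nu'((-\infty,x])|\le\Big(\sum_{j=0}^{n-1}p_j(x)^2\Big)^{-1}.
\]
\end{lemma}

The second is Hopf's ratio ergodic theorem, combined with the usual criterion for conservativity; see \cite[Sections 1.1 and 2.2]{Aar}.

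\begin{lemma}\label{lem:hopf}
Let $\Theta$ be a measure-preserving transformation of a $\sigma$-finite measure space with measure $m$. Let $f,g\in L^1(m)$, and assume that $g>0$ and $\sum_kg\circ\Theta^k=\infty$ almost everywhere. Then the ratios $\sum_{k<N}f\circ\Theta^k\big/\sum_{k<N}g\circ\Theta^k$ converge almost everywhere to an invariant function $\Phi$, and $\int\Phi g\,dm=\int f\,dm$.
\end{lemma}

The last one rests on the familiar argument that the multivariate independence polynomial of a connected graph is irreducible.

\begin{lemma}\label{lem:words}
Let $w$ and $w'$ be words, each with distinct letters, over a finite set of positive numbers that are algebraically independent over $\mathbb Q$. If the corresponding Jacobi matrices with zero diagonal have a common non-zero eigenvalue, then $w'$ is $w$ or its reversal.
\end{lemma}

\begin{proof}
For $w=(a_1,\dots,a_{n-1})$, recurrence \eqref{eq:rec} gives $P_n(z)=z^nZ_w(-z^{-2})$, where
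\[
Z_w(y):=\sum_Ay^{\card A}\prod_{i\in A}a_i
\]
and $A$ runs over the subsets of $\{1,\dots,n-1\}$ with no two consecutive elements. Both words are non-empty, and we may treat the letters as indeterminates.

Suppose that $Z_w=FG$ in $\mathbb Q[y,a_1,\dots,a_{n-1}]$. When all letters are set to zero, the product equals $1$, so we may assume that both factors then equal $1$. Each letter has degree one in $Z_w$, so it occurs in exactly one factor. If $a_i$ and $a_{i+1}$ occurred in different factors, setting the other letters to zero would give
\[
1+y(a_i+a_{i+1})=(1+ya_i)(1+ya_{i+1}),
\]
which is false. So all letters occur in one factor, and the other factor is $1$. By Gauss's lemma, $Z_w$ is irreducible over the field generated by all the letters. The same holds for $Z_{w'}$.

The two polynomials have a common root and constant term $1$, so they are equal. The coefficient of $y$ determines the set of letters of $w$, and the coefficient of $y^2$ determines which pairs of letters are adjacent. These data determine $w$ up to reversal.
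\end{proof}

\end{document}
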